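# A Short Proof of Asymptotic Normality for Convex M-Type Series Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y_i=g(t_i)+e_i$, with fixed design and i.i.d. errors, and fit $q$ series terms by minimizing a convex loss. We work under the assumptions of Gao and Shi (1997). The main ones are mean and second-moment conditions on the score, an approximation error $o(n^{-1/2})$, and $q^3h\to0$, where $h$ is the largest leverage. We give a short, self-contained proof that linear functionals of the fit are asymptotically normal once a deterministic truncation bias is subtracted. Gao and Shi's Theorem 2.1 omits this bias. We recover their statement for B-splines, and for a fixed functional with a fixed family of bounded basis functions, and we show by example that it does not follow from their assumptions alone. The argument also covers partly linear models.

*Key words and phrases:* Asymptotic normality, convex loss, increasing dimension, M-estimation, partly linear model, series estimation.

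## 1. Introduction

Suppose that we observe

$$Y_i=g(t_i)+e_i,\qquad i=1,\dots,n,\tag{1}$$

where the $t_i\in T\subset\mathbb R^d$ are nonrandom, the $e_i$ are i.i.d., and $g$ is unknown. A series M-estimate minimizes a convex loss $\rho$ over the span of $q=q_n\to\infty$ given functions. Its limit theory is difficult because the score $\psi=\rho'$ may be discontinuous and unbounded while the dimension grows.

Andrews (1991) treated least squares. For M-estimates of growing dimension, Yohai and Maronna (1979), Portnoy (1984, 1985) and Mammen (1989) studied smooth scores. Welsh (1989), Bai and Wu (1994) and He and Shao (2000) allowed nonsmooth ones. Gao and Shi (1997) stated asymptotic normality in model (1) for general convex losses. They derived it from a Bahadur representation, their Lemma A.2, whose proof they left to a technical report that we have not seen.

More recent treatments use general empirical process theory. See Belloni et al. (2019), Cattaneo, Feng and Shigida (2024), Gauss and Nagler (2024), and Luo and Zhou (2026). Several of the works cited allow $q$ to grow faster than it does here, under further conditions on the design or the score.

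Our aim is a simple proof under Gao and Shi's conditions. The usual argument for a nonsmooth loss first obtains a rate of convergence, then proves stochastic equicontinuity of the vector of scores, and finally bounds the amount by which the minimizer fails to solve the score equation. We replace these steps by one scalar inequality, (10) below, for difference quotients of the criterion. Applied to an orthonormal basis, it gives the rate. Applied in one direction at the minimizer, it gives the limit law.

The maximal inequality behind (10), Lemma A.1, is proved in full. Its statement also follows from the entropy theory of Dudley (1978) and Pollard (1990). That route needs a Vapnik–Chervonenkis dimension bound, Sauer's lemma, a packing bound and the entropy integral. We keep only the dyadic telescoping sum from chaining. Everything else comes from one fact: the shortest vector of a polyhedron in $k$ dimensions is determined by at most $k$ constraints.

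The leave-one-out use of this fact goes back to Vapnik and Chervonenkis (1974). It appears in linear programming (Clarkson (1995), Gärtner and Welzl (2001)) and as stable sample compression (Zhivotovskiy (2017), Bousquet et al. (2020)). Locating an estimate by examining the boundary of a ball is also standard; see Portnoy (1984), Pollard (1991), and Bai, Rao and Wu (1992).

Section 2 states the results. Section 3 shows that the bias term in Theorem 2.1 cannot be dropped. The assumptions and proofs are in the Appendix.

## 2. Main Results

### 2.1. Asymptotic normality in the nonparametric model

Let $Z(t)=(z_1(t),\dots,z_q(t))^\top$, and let $Z$ be the $n\times q$ matrix with rows $Z(t_i)^\top$. Let $\hat\gamma_n$ be any measurable minimizer of

$$\sum_{i=1}^n\rho\big(Y_i-Z(t_i)^\top\gamma\big),$$

and put $\hat g_n=Z(\cdot)^\top\hat\gamma_n$. The proof shows that a minimizer exists with probability tending to one. Let $\tilde g_n=Z(\cdot)^\top\gamma_0$ be the approximation to $g$ in Assumption A.1.

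The estimand is $G_n(g)$, where $G_n$ is linear with values in $\mathbb R^m$ and $m$ is fixed. Let $L_n$ be the $q\times m$ matrix with rows $G_n(z_j)^\top$. With $^+$ denoting the Moore–Penrose inverse, set

$$A_n=L_n^\top(Z^\top Z)^+L_n,\qquad \Delta_n=A_n^{-1/2}G_n(\tilde g_n-g).$$

The constants $A$ and $\sigma^2$ are defined in Assumption A.2.

**Theorem 2.1.** *Let Assumptions A.1–A.4 hold.*

(i) *As $n\to\infty$,*

$$A_n^{-1/2}\{G_n(\hat g_n)-G_n(g)\}-\Delta_n\to_D N(0,A^{-2}\sigma^2I_m).\tag{2}$$

*Consequently,*

$$A_n^{-1/2}\{G_n(\hat g_n)-G_n(g)\}\to_D N(0,A^{-2}\sigma^2I_m)\tag{3}$$

*holds if and only if $\Delta_n\to0$.*

(ii) *If $\liminf n\lambda_{\min}(A_n)>0$, then $\Delta_n\to0$. This condition is automatic in each of the following cases:*

- (a) *$\lambda_{\max}(Z^\top Z/n)$ is bounded;*
- (b) *neither $G_n$ nor the $z_j$ depend on $n$, and each $z_j$ is bounded;*
- (c) *$G_n$ is evaluation at a point, which may vary with $n$, and the span of $z_1,\dots,z_q$ contains the constants.*

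**Remark 2.1.** (i) Gao and Shi's Theorem 2.1 asserts (3) with no condition on $\Delta_n$. Section 3 shows that this is false as printed. Part (i) needs no assumption beyond theirs and gives (3) in every case in which it is true.

(ii) The condition in part (ii) is Assumption A.4(iii) with its factor $q$ deleted. Case (a) includes all normalized B-spline bases, because for them $\sum_jz_j(t)^2\le1$.

### 2.2. Asymptotic normality in the semiparametric model

Now let $Y_i=x_i^\top\beta_0+g(t_i)+e_i$, where the $x_i\in\mathbb R^p$ are nonrandom. Let $(\hat\beta_n,\hat\gamma_n)$ minimize $\sum_i\rho(Y_i-x_i^\top\beta-Z(t_i)^\top\gamma)$. Write $X$ for the matrix with rows $x_i^\top$, and put

$$\tilde X=X-Z(Z^\top Z)^+Z^\top X.$$

**Theorem 2.2.** *Let Assumptions A.2 and A.5 hold.*

(i) *If $p$ is fixed, then*

$$(\tilde X^\top\tilde X)^{1/2}(\hat\beta_n-\beta_0)\to_D N(0,A^{-2}\sigma^2I_p).$$

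(ii) *If $p\to\infty$, $\sigma>0$ and $E\psi(e_1)^4<\infty$, then*

$$\frac{A^2(\hat\beta_n-\beta_0)^\top\tilde X^\top\tilde X(\hat\beta_n-\beta_0)-p\sigma^2}{\sigma^2\sqrt{2p}}\to_D N(0,1).$$

**Remark 2.2.** (i) Under Gao and Shi's orthogonality condition $X^\top Z=0$, we have $\tilde X=X$ and the leverages of $X$ and $Z$ add. Their hypotheses then imply Assumption A.5, and we obtain parts (i) and (ii) of their Theorem 2.2. They list orthogonality only for part (i), but their Lemma A.1 uses it for both.

(ii) Their part (iii) is the case in which $g=0$ and $Z$ is absent.

## 3. An Example with Nonvanishing Bias

Take $T=[0,1]$, $\rho(u)=u^2/2$, standard normal errors and $q=\lfloor n^{1/5}\rfloor$. Let $(t_i)$ be the van der Corput sequence, and put $\phi_j(t)=\sqrt2\cos(\pi jt)$. Define $z_1=1$ and $z_j=1+\phi_{j-1}$ for $j\ge2$, and let

$$g=\sum_{l\ge1}2^{-15l/4}\phi_{2^l},\qquad G_n(u)=q^{-1/2}\int_0^1u+q\int_0^1u\phi_q,\quad u\in C^1[0,1].$$

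We check the assumptions with $\ell=1$. Assumption A.2 is immediate. Let $\tilde g_n$ consist of the terms of $g$ with $2^l<q$. Then $\|\tilde g_n-g\|_{1,T}=O(q^{-11/4})$ and $Q_n\sim q^5$, which gives A.1. Integration by parts gives $|G_n(u)|\le\|u\|_{1,T}$. Also $G_n(z_j)=q^{-1/2}$ for $j\le q$, so $L_n^\top L_n=1$. Thus A.4(i) and A.4(ii) hold.

For this design, Koksma's inequality bounds $|n^{-1}\sum_iu(t_i)-\int u|$ by $O(n^{-1}\log n)$ times the total variation of $u$ (Kuipers and Niederreiter (1974), Chapter 2). The empirical Gram matrix of $1,\phi_1,\dots,\phi_{q-1}$ is therefore within $O(q^2n^{-1}\log n)=o(1)$ of the identity in operator norm. Neither the leverages nor $A_n$ change under a change of basis. Hence $Z$ has full rank for large $n$, and

$$h=O(q/n),\qquad A_n\sim(nq)^{-1}.$$

This gives A.3 and A.4(iii), so all of Gao and Shi's hypotheses hold.

When $q$ is a power of two, however, $G_n(g-\tilde g_n)=q^{-11/4}$ and $A_n^{-1/2}\sim q^3$. Along these $n$ we have $\Delta_n\sim-q^{1/4}$, and (3) fails.

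## A. Appendix

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The *largest leverage* of a subspace of $\mathbb R^n$ is the largest diagonal entry of the orthogonal projection onto it.

### A.1. Assumptions

Assumptions A.1–A.4 are those of Gao and Shi, with two relaxations. We drop their condition $h=O(q/n)$, and we weaken their second-order expansion of $E\psi(e_1+s)$ to a bound. Fix $\ell\ge0$, and let $\|u\|_{\ell,T}$ be the sum of the supremum norms on $T$ of the partial derivatives of $u$ of order at most $\ell$.

**Assumption A.1.** We have $q_n\to\infty$, and there are vectors $\gamma_0=\gamma_{0,n}$ such that $\tilde g_n=Z(\cdot)^\top\gamma_0$ satisfies $Q_n^{1/2}\|\tilde g_n-g\|_{\ell,T}\to0$. Here $Q_n=\min\{N:q_j>q_n\text{ for all }j>N\}$. We use only that $Q_n\ge n$.

**Assumption A.2.** The function $\rho:\mathbb R\to\mathbb R$ is convex, and $\psi$ lies between its left and right derivatives. We have $E\psi(e_1)=0$ and $E\psi(e_1)^2=\sigma^2<\infty$. For some constants $A\ne0$ and $C$, as $s\to0$,

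$$E\psi(e_1+s)=As+O(s^2),\qquad E\{\psi(e_1+s)-\psi(e_1)\}^2\le C|s|.$$

Since $\psi$ is nondecreasing, $A>0$.

**Assumption A.3.** (i) The largest leverage $h$ of the column space of $Z$ satisfies $q^3h\to0$.

(ii) For large $n$, either $Z$ has rank $q$ or $G_n$ is evaluation at one of $t_1,\dots,t_n$.

**Assumption A.4.** (i) $G_n$ is linear on a space containing $g$ and the $z_j$, and $|G_n(u)|\le C'\|u\|_{\ell,T}$ with $C'$ independent of $n$.

(ii) $\liminf\lambda_{\min}(L_n^\top L_n)>0$.

(iii) $\liminf nq\,\lambda_{\min}(A_n)>0$.

**Assumption A.5.** There are vectors $\gamma_0$ with $\sup_T|Z(\cdot)^\top\gamma_0-g|=o(n^{-1/2})$. The matrix $\tilde X$ has rank $p\ge1$ for large $n$. The dimension $k$ and largest leverage $h$ of the column space of $(X,Z)$ satisfy $k^3h\to0$.

### A.2. Lemmas

Let $V\subset\mathbb R^n$ be a subspace of dimension $k\ge1$, with orthogonal projection $P$ and largest leverage $h$. Then

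$$h\ge k/n,\qquad |v_i|\le\sqrt h\,|v|\quad\text{for }v\in V.\tag{4}$$

Let $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ consist of independent random signs, independent of everything else. We use two elementary inequalities (Ledoux and Talagrand (1991), Chapters 4 and 6).

- *Khintchine:* $\|\langle\epsilon,u\rangle\|_r\le\sqrt r\,|u|$ for $u\in\mathbb R^n$ and $r\ge2$.
- *Symmetrization:* for independent processes $U_i$ and $r\ge1$,
$$\Big\|\sup\Big|\sum_i(U_i-EU_i)\Big|\Big\|_r\le2\Big\|\sup\Big|\sum_i\epsilon_iU_i\Big|\Big\|_r.$$

**Lemma A.1.** *Let $f_1,\dots,f_n:\mathbb R\to\mathbb R$ be continuous and monotone, each in either direction, with $|f_i|\le w_i$. Write $f(v)=(f_1(v_1),\dots,f_n(v_n))$. Then, for an absolute constant $K$,*

$$\Big\|\sup_{v\in V}|\langle\epsilon,f(v)\rangle|\Big\|_{2k}\le K\sqrt k\,|w|.$$

**Proof.** By Khintchine's inequality it suffices to treat $f(v)-f(0)$. Let $\omega_i\le2w_i$ be the total variation of $f_i$. We may assume that $\omega\ne0$.

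Draw an index $i$ with probability $\omega_i^2/|\omega|^2$, and then a level $s$ from the atomless law $|df_i|/\omega_i$. The random hyperplane $H=\{y\in\mathbb R^n:y_i=s\}$ satisfies

$$\Pr(H\text{ strictly separates }v,y)=\sum_i\frac{\omega_i|f_i(v_i)-f_i(y_i)|}{|\omega|^2}\ge\frac{|f(v)-f(y)|^2}{|\omega|^2}.\tag{5}$$

Take independent copies $H_1,H_2,\dots$, and write $E_H$ for expectation over them. Fix $v\in V$. Almost surely it lies on no $H_l$. Let $D_l$ be the closed half-space bounded by $H_l$ that contains $v$, and let $v^{(N)}$ be the shortest vector in $V\cap D_1\cap\dots\cap D_N$.

By the Kuhn–Tucker conditions, $v^{(N)}$ is a nonnegative combination of the inward normals, projected onto $V$, of the constraints active at $v^{(N)}$. By Carathéodory's theorem for cones, a set $J$ of at most $k$ of these suffices. So $v^{(N)}$ is the shortest vector in $V\cap\bigcap_{l\in J}D_l$, and hence also in $V\cap\bigcap_{l\in J}H_l$. This has two consequences.

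*There are few possible approximations.* Let $\mathcal S_N$ be the set of shortest vectors of the nonempty flats $V\cap\bigcap_{l\in J}H_l$ with $J\subset\{1,\dots,N\}$ and $\#J\le k$. This set does not depend on $v$. It contains $0$ and $v^{(N)}$, and it increases with $N$. For $N\ge k$ it has at most $\sum_{j\le k}\binom Nj\le(eN/k)^k$ elements.

*The approximations are accurate.* Among $N+1$ constraints, at most $k$ have the property that deleting that one constraint moves the shortest vector. If $H_{N+1}$ strictly separates $v$ from $v^{(N)}$, then $D_{N+1}$ has this property. By exchangeability, this has probability at most $k/(N+1)$. Put $y^0=0$ and $y^j=v^{(2^jk)}$ for $j\ge1$. Then (5) gives

$$E_H|f(v)-f(y^j)|^2\le2^{-j}|\omega|^2,\qquad j\ge0.\tag{6}$$

Now define, with $0/0=0$,

$$W_j=\max_{y,y'\in\mathcal S_{2^jk}}\frac{|\langle\epsilon,f(y)-f(y')\rangle|}{|f(y)-f(y')|}.$$

For fixed $\epsilon$, telescoping, the Cauchy–Schwarz inequality and (6) yield

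$$|\langle\epsilon,f(v)-f(0)\rangle|\le\sum_{j\ge1}E_H\big\{W_j\,|f(y^j)-f(y^{j-1})|\big\}\le3|\omega|\sum_{j\ge1}2^{-j/2}(E_HW_j^2)^{1/2}.\tag{7}$$

The right side does not involve $v$. The maximum defining $W_j$ has at most $(e2^j)^{2k}$ terms. Khintchine's inequality with $r=2jk$, applied conditionally on the hyperplanes, therefore gives

$$\big\|(E_HW_j^2)^{1/2}\big\|_{2k}\le\|W_j\|_r\le(e2^j)^{2k/r}\sqrt r\le2e\sqrt{2jk}.$$

Take the supremum over $v$ in (7), and then the $L^{2k}$ norm. Since $\sum_j2^{-j/2}\sqrt j<\infty$, the lemma follows. ∎

In the next lemma $V$ and the nonrandom vector $b\in\mathbb R^n$ depend on $n$. Put $\xi=(\psi(e_1),\dots,\psi(e_n))^\top$ and

$$F(v)=\sum_{i=1}^n\rho(e_i+b_i-v_i),\qquad v\in V.$$

**Lemma A.2.** *Suppose that Assumption A.2 holds, $k^3h\to0$ and $\sqrt n\max_i|b_i|\to0$. Then $F$ attains its minimum with probability tending to one. Any minimizer $\hat v$ satisfies $|\hat v|=O_p(\sqrt k)$. For any nonrandom unit vectors $a=a_n\in V$,*

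$$A\langle a,\hat v\rangle=\langle a,\xi\rangle+o_p(1)\to_D N(0,\sigma^2).$$

**Proof.** Fix $M\ge1$ and set

$$R=M\sqrt k,\qquad \tau=3R\sqrt h,\qquad \delta=1/n,\qquad \Lambda_i=\psi(e_i+\tau)-\psi(e_i-\tau).$$

Then $k\tau=3M(k^3h)^{1/2}\to0$ and $|b|\to0$. For large $n$ we have $E\Lambda_i^2\le4C\tau$ and, by (4), $\max_i|b_i|\le\sqrt h$.

*Step 1: the basic inequality.* For a unit vector $a\in V$ and $|s|\le R\sqrt h$, define

$$\begin{aligned}f_i(s)&=a_i\psi(e_i)+\delta^{-1}\{\rho(e_i+b_i-s-\delta a_i)-\rho(e_i+b_i-s)\}\\&=a_i\int_0^1\{\psi(e_i)-\psi(e_i+b_i-s-t\delta a_i)\}\,dt.\end{aligned}$$

Extend $f_i$ to $\mathbb R$ by its values at the two endpoints. The first formula shows that $f_i$ is continuous. The second shows that it is monotone and that $|f_i|\le|a_i|\Lambda_i$. Put

$$\eta(a)=\sup_{v\in V}\Big|\sum_i\{f_i(v_i)-Ef_i(v_i)\}\Big|.$$

Symmetrize, and apply Lemma A.1 conditionally on the errors. This gives

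$$\|\eta(a)\|_2\le2K\Big(k\sum_ia_i^2E\Lambda_i^2\Big)^{1/2}\le4K\sqrt{Ck\tau}\to0.\tag{8}$$

For $|v|\le R$ and $t\in[0,1]$, the vector $y=v-b+t\delta a$ satisfies $\max_i|y_i|\le\tau$ and $\sum_i|a_i|y_i^2\le9R^2\sqrt h$. The expansion of $E\psi$ in Assumption A.2 thus gives

$$\Big|\sum_iEf_i(v_i)-A\langle a,v\rangle\Big|\le\alpha_n,\qquad \alpha_n=O\big(|b|+\delta+R^2\sqrt h\big)\to0,\tag{9}$$

with $\alpha_n$ independent of $a$ and $v$.

Let $\zeta\in V$ be any subgradient of $F$ at a point $v$ with $|v|\le R$. By convexity,

$$\langle a,\zeta\rangle\le\frac{F(v+\delta a)-F(v)}{\delta}=\sum_if_i(v_i)-\langle a,\xi\rangle.$$

Hence, simultaneously for all such $v$ and $\zeta$,

$$\langle a,\ \zeta-Av+P\xi\rangle\le\eta(a)+\alpha_n.\tag{10}$$

*Step 2: the rate.* Apply (10) to the vectors of a fixed orthonormal basis of $V$ and to their negatives. Summing over these $2k$ vectors and using (8), we get

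$$|\zeta-Av+P\xi|^2\le\sum_a\{\eta(a)+\alpha_n\}^2=o_p(k).$$

Also $E|P\xi|^2=k\sigma^2$. So, with probability at least $1-4\sigma^2/(AM)^2-o(1)$, we have $|\zeta-Av|<AR$ throughout the ball $|v|\le R$.

On this event $\langle\zeta,v\rangle>0$ whenever $|v|=R$, and so

$$F(tv)\ge F(v)+(t-1)\langle\zeta,v\rangle>F(v)\qquad\text{for }t>1.$$

Thus $F$ attains its minimum, and does so only in the ball. Since $M$ is arbitrary, the first two assertions follow.

*Step 3: the limit.* On the same event, take $v=\hat v$ and $\zeta=0$ in (10), for both $a$ and $-a$. Then

$$|A\langle a,\hat v\rangle-\langle a,\xi\rangle|\le\eta(a)+\eta(-a)+\alpha_n=o_p(1).$$

Letting $M\to\infty$ gives the expansion. Finally, the $\xi_i$ are i.i.d., $\sum_ia_i^2=1$ and $\max_i|a_i|\le\sqrt h\to0$. Lindeberg's theorem gives $\langle a,\xi\rangle\to_DN(0,\sigma^2)$. ∎

### A.3. Proofs of Theorems

#### A.3.1. Proof of Theorem 2.1

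(i) Let $V$ be the column space of $Z$, and put $b_i=g(t_i)-\tilde g_n(t_i)$. By A.1–A.3, Lemma A.2 applies with $\hat v=Z(\hat\gamma_n-\gamma_0)$.

Let $\Gamma=Z(Z^\top Z)^+L_n$. By A.3(ii) the columns of $L_n$ lie in the row space of $Z$, so $Z^\top\Gamma=L_n$. Moreover $\Gamma^\top\Gamma=A_n$, which is nonsingular by A.4(iii). For a unit vector $c\in\mathbb R^m$, the vector $a=\Gamma A_n^{-1/2}c$ is therefore a unit vector in $V$, and

$$c^\top A_n^{-1/2}G_n(\hat g_n-\tilde g_n)=\langle a,\hat v\rangle.$$

Lemma A.2 and the Cramér–Wold device give (2). The left sides of (2) and (3) differ by the nonrandom vector $\Delta_n$, so they have the same limit law if and only if $\Delta_n\to0$.

(ii) By A.1 and A.4(i), $|G_n(\tilde g_n-g)|=o(n^{-1/2})$. This proves the first assertion. For the three cases, the Cauchy–Schwarz inequality gives, for all $\gamma\in\mathbb R^q$ and unit $c$,

$$(c^\top L_n^\top\gamma)^2=\langle\Gamma c,Z\gamma\rangle^2\le(c^\top A_nc)\,|Z\gamma|^2.$$

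In case (a), take $\gamma=L_nc$ and use A.4(ii). In case (b), A.4(ii) gives a fixed $q_0$ such that the first $q_0$ rows of $L_n$ have rank $m$. Take $\gamma$ to be $L_nc$ with all later entries set to zero, so that $|Z\gamma|^2=O(n)|\gamma|^2$. In case (c), take $\gamma$ with $Z(\cdot)^\top\gamma\equiv1$. In each case $nc^\top A_nc$ is bounded away from zero, uniformly in $c$. ∎

#### A.3.2. Proof of Theorem 2.2

Let $V$ be the column space of $(X,Z)$, and define $b$ as before. Lemma A.2 applies with $\hat v=X(\hat\beta_n-\beta_0)+Z(\hat\gamma_n-\gamma_0)$. If $\Pi$ is the projection onto the column space of $\tilde X$, then $\Pi\hat v=\tilde X(\hat\beta_n-\beta_0)$.

(i) Apply Lemma A.2 with $a=\tilde X(\tilde X^\top\tilde X)^{-1/2}c$ for unit vectors $c\in\mathbb R^p$.

(ii) This part alone needs the expansion in norm,

$$|A\hat v-P\xi|=o_p(1).\tag{11}$$

To prove it we use the contraction principle (Ledoux and Talagrand (1991), Theorem 4.12). If $\chi$ is $\lambda$-Lipschitz with $\chi(0)=0$, and $U\subset\mathbb R^n$ is bounded, then

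$$E\sup_{u\in U}\Big|\sum_i\epsilon_i\chi(u_i)\Big|\le2\lambda\,E\sup_{u\in U}|\langle\epsilon,u\rangle|.$$

Keep the notation of the proof of Lemma A.2. Let $\mathcal N$ be a $1/2$-net of the unit sphere of $V$ with at most $5^k$ points. Then $|u|\le2\max_{a\in\mathcal N}\langle a,u\rangle$ for $u\in V$. By (10) and Step 2, it suffices to show that $E\max_{a\in\mathcal N}\eta(a)\to0$ for each $M$. Put

$$\kappa=\sqrt{\tau/k},\qquad\chi(s)=\min(|s|,s^2/\kappa),\qquad\Phi=\max_{a\in\mathcal N}\sum_i\chi(a_i\Lambda_i).$$

The function $\chi$ is 2-Lipschitz, and each sum has mean at most $4C\tau/\kappa$. Symmetrization and contraction give

$$E\Phi\le4C\tau/\kappa+8E\big|P(\epsilon_i\Lambda_i)_{i\le n}\big|\le4C\tau/\kappa+8\sqrt{4Ck\tau}=O(\sqrt{k\tau}).$$

Now symmetrize $\max_a\eta(a)$ and condition on the errors. For each $a$, the terms with $|a_i|\Lambda_i>\kappa$ contribute at most $\Phi$. The remaining terms satisfy Lemma A.1 with $|w|^2\le\kappa\Phi$. Taking the maximum over $\mathcal N$ multiplies the $L^{2k}$ bound by at most $(5^k)^{1/(2k)}=\sqrt5$. Hence

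$$E\max_{a\in\mathcal N}\eta(a)\le2E\Phi+2K\sqrt{5k\kappa\,E\Phi}=O(\sqrt{k\tau})\to0,$$

which proves (11).

Since $|\Pi\xi|=O_p(\sqrt p)$, (11) gives

$$A^2|\Pi\hat v|^2=\xi^\top\Pi\xi+o_p(\sqrt p).$$

The diagonal part of $\xi^\top\Pi\xi$ has mean $p\sigma^2$ and variance at most $ph\,E\xi_1^4=o(p)$.

For the remaining part we use the following case of de Jong (1987), Theorem 5.2. Let the $\xi_i$ be i.i.d. and centered, with variance $\sigma^2>0$ and finite fourth moment. Let $B=B_n$ be symmetric with zero diagonal, and suppose that the ratio of its operator norm to its Frobenius norm $\|B\|_F$ tends to zero. Then

$$\frac{\xi^\top B\xi}{\sqrt2\,\sigma^2\|B\|_F}\to_DN(0,1).$$

The matrix $B=\Pi-\operatorname{diag}\Pi$ has operator norm at most one, and $p(1-h)\le\|B\|_F^2\le p$. This completes the proof. ∎
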